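# CAN AN INFIMUM GAP BE REMOVED BY MOVING THE ENDPOINT CONSTRAINT?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An optimal control problem has an infimum gap if convexifying its velocity sets strictly lowers the infimum cost. Gaps force abnormality of the Maximum Principle. In smooth nonlinear programming, abnormality disappears under almost every perturbation of the right sides of the constraints, and we ask whether gaps disappear in the same way. The answer depends on the number $k$ of scalar linear equations imposed on the pair of endpoints, conditions on the initial state included. If $k\le 2$, the control set is compact and the dynamics are locally Lipschitz with linear growth, there is no gap for a residual set of right sides. For $k=3$ there are problems of any finite smoothness, and for $k=4$ problems of class $C^\infty$, which have a gap for *every* right side in a ball. For each such right side they also have a strong local minimizer that is not a relaxed strong local minimizer. We further construct a time-dependent $C^\infty$ system in $\mathbb R^6$ whose relaxation joins any two points of a ball in unit time, although from each initial state the system itself reaches only a null set. Whether three equations suffice for $C^\infty$ data is left open.

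## 1. Introduction

We study the family of optimal control problems

$$
(P_b)\quad\begin{cases}\text{Minimize } g(x(0),x(1))\\ \text{subject to } \dot x(t)=f(t,x(t),u(t)),\quad u(t)\in U\quad\text{a.e. } t\in[0,1],\\ \psi(x(0),x(1))=b,\end{cases}
$$

indexed by $b\in\mathbb R^k$. Here $f:[0,1]\times\mathbb R^n\times\mathbb R^m\to\mathbb R^n$, the set $U\subset\mathbb R^m$ is compact, and $g$ and $\psi$ are continuous. When $\psi$ is linear and surjective, varying $b$ amounts to translating the endpoint set $\ker\psi$ in an arbitrary direction of $\mathbb R^n\times\mathbb R^n$. Both ends of the trajectory are therefore subject to perturbation.

Absolutely continuous arcs generated by measurable controls are called *ordinary trajectories*. Solutions of $\dot x\in\operatorname{co}f(t,x,U)$ are called *relaxed trajectories*, and minimization over them defines the relaxed problem $(R_b)$. A trajectory is *admissible* if it meets the constraints. An admissible ordinary trajectory is a *strong local minimizer* if no admissible ordinary trajectory in some $L^\infty$ neighborhood has lower cost. *Relaxed strong local minimizers* are defined in the same way among relaxed trajectories. There is an *infimum gap* at $b$ if

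$$\inf(R_b)<\inf(P_b).$$

Palladino and Vinter [12], building on work of Warga [15], prove two relations between gaps and abnormality. Their Type A relation concerns a strong local minimizer that is not a relaxed strong local minimizer. Their Type B relation concerns a relaxed trajectory whose cost cannot be approached by nearby admissible ordinary trajectories. They motivate both by an analogy with nonlinear programming, in which a gap reflects instability under perturbation of the constraints.

The analogy suggests more. In a smooth finite dimensional program, Sard's theorem excludes abnormality for almost every right side [13]. One would then expect a gap to be an accident of the position of the target, and the example in [12] behaves in just this way. The purpose of this paper is to decide whether that expectation is correct. Our findings are as follows.

**(A):** With at most two scalar linear endpoint equations, and Lipschitz dynamics satisfying (H1) and (H2) below, both kinds of gap disappear for generic $b$.

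**(B):** With three equations and $C^s$ dynamics ($s$ finite), or four equations and $C^\infty$ dynamics, both kinds of gap can persist for all $b$ in a ball. Any problem with smooth dynamics and at least two control values can be embedded in a family that reproduces its two infima for almost all such $b$.

**(C):** For a suitable $C^\infty$ system, the problem with fixed endpoints has a gap for almost every pair of endpoints in a ball.

The relations of [12] have been extended to other enlargements of the control class and to higher order conditions; see [6], [10], [11]. Those results concern a fixed endpoint set. Augier, Korda and Rios-Zertuche construct gaps caused by a smooth state constraint [1]. In [2] they list the genericity or structural stability of gaps, for state-constrained problems, among open questions. Recent counterexamples to the sub-Riemannian Sard conjecture [9], [14] show that abnormal curves can reach large sets. Abnormality is only necessary for a gap, however, so this does not answer our question.

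Several ideas used below are borrowed. Writing the digits of a point through nested cut-off functions is the device behind the singular maps of Whitney [16] and Kaufman [7]. The possibility of $C^\infty$ examples in infinite dimensions is due to Kupka [8] and, for rank one surjections, to Bates [4]. The proof of (A) uses the Baire category method for differential inclusions [5] and a fact about sums of plane curves from [3]. The new ingredient in (B) and (C) is a pair of such digit-writing mechanisms which together impose an exact constraint, whatever the initial state.

Throughout, $B$ is the closed unit ball and $\inf\emptyset=+\infty$. A set is *meagre* if it is a countable union of nowhere dense sets. A set is *negligible* if it is a countable union of closed Lebesgue null sets; it is then both null and meagre.

## 2. Removal and Persistence of Gaps

We use global versions of the hypotheses of [12].

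**(H1):** $U$ is nonempty and compact, $f(\cdot,x,u)$ is measurable and $f(t,\cdot,\cdot)$ is continuous.

**(H2):** There is $M\in L^1$ with $|f(t,x,u)|\le M(t)(1+|x|)$ for all $x$ and all $u\in U$. For each $R>0$ there is $L_R\in L^1$ such that $f(t,\cdot,u)$ is $L_R(t)$-Lipschitz on $RB$ for all $u\in U$.

The first theorem is the positive one.

**Theorem 2.1.** *Assume (H1) and (H2). Let $k\le2$ and $\psi(x_0,x_1)=\psi_0(x_0)+\psi_1(x_1)$, with $\psi_0,\psi_1$ continuous. Then, for all $b$ outside a meagre subset of $\mathbb R^k$, every admissible relaxed trajectory is a uniform limit of admissible ordinary trajectories.*

*For such $b$ and every continuous $g$, we have $\inf(P_b)=\inf(R_b)$, and every strong local minimizer is a relaxed strong local minimizer.*

**Comments:**

(1) The theorem covers every linear $\psi$ with $k\le 2$. Conditions on $x(0)$ count towards $k$.

(2) Neither differentiability nor controllability is assumed. The proof does not use the Maximum Principle.

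The second theorem shows that the restriction on $k$ is exact.

**Theorem 2.2.** *Let $k=3$ and $s$ be any positive integer, or let $k=4$ and $s=\infty$. There exist data satisfying (H1) and (H2), with $U=\{-1,1\}$, $f$ of class $C^s$ and affine in $u$, $g$ of class $C^\infty$ and $\psi$ linear and surjective, such that for every $b\in B\subset\mathbb R^k$:*

*(a) $(R_b)$ has a minimizer, and $0=\inf(R_b)<\inf(P_b)\le1$;*

*(b) $(P_b)$ has a strong local minimizer, of cost $1$, that is not a relaxed strong local minimizer.*

*For $b\in B$ outside a negligible set, the trajectory in (b) is a global minimizer, so the gap equals $1$.*

**Comments:**

(1) By [12, Thm. 2.2(b)], the relaxed minimizers in (a) are abnormal for every $b\in B$.

(2) The negligible set cannot be dispensed with. Approximating a relaxed minimizer by ordinary trajectories shows that $\{b:\inf(P_b)<\epsilon\}$ is dense in $B$ for each $\epsilon>0$. Moving the target can make the gap small, but cannot make it zero.

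(3) Time dependence can be avoided at the price of one more equation. The function $f$ constructed below extends by zero to all $t\in\mathbb R$ with the same smoothness. Compress it to $[\frac14,\frac34]$ and replace $t$ by a clock variable. Prescribing the initial value of the clock anywhere in $[-\frac14,\frac14]$ then gives the same problem.

(4) The least number of linear equations permitting a gap on an open set of right sides is thus three, for Lipschitz data and for every finite order of smoothness. For $C^\infty$ data it is three or four, and we have not decided which. Our examples are not analytic.

## 3. State Constraints and General Endpoint Sets

Theorem 2.2 is a consequence of a general embedding. Take a problem

$$
(S)\quad\begin{cases}\text{Minimize } g(x(0),x(1))\\ \text{subject to } \dot x(t)=f(t,x(t),u(t)),\quad u(t)\in U\quad\text{a.e.},\\ h(t,x(t))\le0\ \text{ for all } t\in[0,1],\qquad (x(0),x(1))\in C,\end{cases}
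$$

and denote its relaxation by $(RS)$.

**(H3):** $f$ is of class $C^\infty$, $g$ and $h$ are continuous, $C$ is closed, and $U$ is compact with at least two points.

**Theorem 3.1.** *Assume (H3), and let $(k,s)$ be as in Thm. 2.2. There is a family $(\tilde P_b)$ of the form in Section 1, with control set $U$, dynamics of class $C^s$ and a linear surjective endpoint map into $\mathbb R^k$, having the following properties for every $b\in B$.*

*Each admissible ordinary (respectively relaxed) trajectory of $(S)$ lifts to an admissible ordinary (respectively relaxed) trajectory of $(\tilde P_b)$ with the same cost. Moreover:*

*(a) If $b$ lies outside a fixed negligible set, then $\inf(\tilde P_b)=\inf(S)$ and $\inf(\tilde R_b)=\inf(RS)$.*

*(b) If a strong local minimizer for $(S)$ is not a relaxed strong local minimizer, then its lift is a strong local minimizer for $(\tilde P_b)$ and is not a relaxed strong local minimizer.*

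*(c) If $\inf(RS)<\inf(S)$ and $g\ge\inf(RS)>-\infty$ everywhere, then*

$$\inf(\tilde R_b)=\inf(RS)<\inf(\tilde P_b)\le\inf(S).$$

*The new dynamics are affine in $u$, or of linear growth, whenever $f$ is. The new cost is $C^\infty$ whenever $g$ is.*

**Comments:**

(1) The new problem has no state constraint. All the constraints of $(S)$ are enforced through three or four linear equations.

(2) When $\inf(RS)$ is finite, the lower bound on $g$ in (c) can be arranged by passing to $\max\{g,\inf(RS)\}$. This changes neither infimum.

## 4. An Example

We apply Thm. 3.1 to a variant of the example in [12, Section 4]:

$$
(E)\quad\begin{cases}\text{Minimize } (x_1(1)-1)^2\\ \text{subject to } \dot x_1=0,\quad \dot x_2=x_1u,\quad u\in\{-1,1\},\\ x_2(t)^2\le0\ \text{ for all } t\in[0,1].\end{cases}
$$

**Claim:** *$\bar x\equiv0$ is a minimizer of cost $1$ and is not a relaxed strong local minimizer. The relaxed infimum is $0$ and is attained.*

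Along an admissible ordinary trajectory $x_1u=0$ a.e., so $\bar x$ is the only one. For each $a$, the constant arc $(a,0)$ is an admissible relaxed trajectory of cost $(a-1)^2$. Letting $a\downarrow0$, and then taking $a=1$, proves the claim.

**Derivation of Thm. 2.2:** The dynamics of $(E)$ are affine in $u$ and of linear growth, and the cost is smooth and nonnegative. Parts (c) and (b) of Thm. 3.1 give parts (a) and (b) of Thm. 2.2, a relaxed minimizer being the lift of $(1,0)$. Part (a) of Thm. 3.1 gives the final assertion.

## 5. Proofs

It remains to prove Thms. 2.1 and 3.1.

### 5.1. Proof of Thm. 2.1

We may assume $k=2$. If $k=1$, add a constant state variable and prescribe its value. The set of bad right sides becomes a product with $\mathbb R$, and the Kuratowski–Ulam theorem applies.

For an interval $J$, let $\mathcal M(J)$ be the set of measurable maps $t\mapsto\mu_t$ from $J$ to the probability measures on $U$, with the weak* topology of $L^1(J;C(U))^*$. We use the following standard facts [15, Chs. IV and VI].

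- $\mathcal M(J)$ is convex, compact and metrizable, and the ordinary (Dirac valued) controls are dense in it.
- The relaxed trajectories are the solutions of $\dot x=\int f(t,x,u)\,d\mu_t(u)$.
- These solutions depend continuously, in the uniform norm, on $\mu$ and on the state prescribed at any fixed time.

**Lemma 5.1.** *(a) Any two ordinary controls in a convex, relatively open set $P\subset\mathcal M(J)$ are joined by a path of ordinary controls in $P$.*

*(b) (Cf. [3].) If two paths $\gamma_1,\gamma_2:[0,1]\to\mathbb R^2$ have linearly independent chords $\gamma_i(1)-\gamma_i(0)$, then $\gamma_1([0,1])+\gamma_2([0,1])$ has nonempty interior.*

*Proof.* (a) Call the controls $u_0,u_1$ and divide $J$ into $N$ equal cells. For $\sigma\in[0,1]$, use $u_1$ on the first fraction $\sigma$ of each cell and $u_0$ on the rest. This is a path from $u_0$ to $u_1$. As $N\to\infty$ it converges, uniformly in $\sigma$, to the segment $(1-\sigma)\delta_{u_0}+\sigma\delta_{u_1}$. The segment is a compact subset of $P$, so the path lies in $P$ for large $N$.

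(b) We may suppose that $\gamma_i(0)=0$ and $\gamma_i(1)=e_i$. Extend $\gamma_i$ to $\mathbb R$ by $\gamma_i(\sigma+1)=\gamma_i(\sigma)+e_i$. The map $(\sigma_1,\sigma_2)\mapsto\gamma_1(\sigma_1)+\gamma_2(\sigma_2)$ is at bounded distance from the identity, so it is onto by Brouwer's theorem. Countably many translates of the compact set in question therefore cover the plane, and Baire's theorem concludes. ∎

Let $X=\mathbb R^n\times\mathcal M([0,1])$ be the space of relaxed processes, parametrized by initial state and control. Define $E:X\to\mathbb R^2$ by $E=\psi(x(0),x(1))$. Call an open set $V\subset X$ *thin* if the values of $E$ at the ordinary processes in $V$ form a set with empty interior.

For $t\in(0,1)$, we can also parametrize $X$ homeomorphically by $\zeta=x(t)$, the past control $\mu\in\mathcal M([0,t])$ and the future control $\nu\in\mathcal M([t,1])$. In these coordinates

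$$E=\alpha(\zeta,\mu)+\beta(\zeta,\nu),\qquad \alpha=\psi_0(x(0)),\quad\beta=\psi_1(x(1)).$$

A *box at time $t$* is a set $Z\times P\times F$ whose factors are taken from fixed countable bases of convex, relatively open sets.

**Lemma 5.2.** *Let $Z\times P\times F$ be a thin box. Let $Z^*$ be the set of $\zeta\in Z$ such that $\alpha(\zeta,\cdot)$ is nonconstant on $P$ and $\beta(\zeta,\cdot)$ is nonconstant on $F$. Then $E(Z^*\times P\times F)$ lies in countably many lines.*

*Proof.* The set $Z^*$ is open. Fix $\zeta\in Z^*$, and suppose that a chord of $\alpha(\zeta,P)$ and a chord of $\beta(\zeta,F)$ are linearly independent. By density, we may take the four controls involved to be ordinary. Lemma 5.1 then contradicts thinness. Hence all these chords are parallel, and $E(\{\zeta\}\times P\times F)$ lies in a unique line $\ell(\zeta)$.

It suffices to show that $\ell$ is locally constant. Given $\zeta_0\in Z^*$, choose an ordinary $\nu\in F$ and a path $\mu_\sigma$ of ordinary controls in $P$ such that $E(\zeta_0,\mu_0,\nu)\ne E(\zeta_0,\mu_1,\nu)$. Take affine coordinates in which these points are $(-2,0)$ and $(2,0)$.

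For $\zeta$ in a small ball about $\zeta_0$, the corresponding points have abscissae less than $-1$ and greater than $1$. So $\ell(\zeta)$ is the graph of an affine function $l_\zeta$, which depends continuously on $\zeta$, and $l_{\zeta_0}=0$. The path $\sigma\mapsto E(\zeta,\mu_\sigma,\nu)$ covers the part of this graph over $[-1,1]$.

Suppose $l_\zeta\neq0$ for some $\zeta$ in the ball. Apply the intermediate value theorem along $[\zeta_0,\zeta]$, at each abscissa in $[-1,1]$. It shows that ordinary processes in the box attain every point between the graph of $l_\zeta$ and the axis. This contradicts thinness. ∎

Fix a countable base of open sets $W\subset X$. Let $O_W$ be the interior of the set of values of $E$ at ordinary processes in $W$. Let $\mathcal E$ be the union of all the boundaries $\partial O_W$ and of the lines that Lemma 5.2 associates with thin boxes at rational times. Then $\mathcal E$ is meagre.

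Take $b\notin\mathcal E$ and put $X_b=E^{-1}(b)$. Define

$$\operatorname{var}(\mu)=\int_0^1\Big(\int|u|^2d\mu_t-\Big|\int u\,d\mu_t\Big|^2\Big)dt .$$

This function is nonnegative and vanishes exactly at ordinary controls. It is upper semicontinuous, because the $L^2$ norm is weakly lower semicontinuous.

We claim that, for each $\epsilon>0$, the relatively open set $X_b\cap\{\operatorname{var}<\epsilon\}$ is dense in $X_b$. Take $\xi\in X_b$, with trajectory $x(\cdot)$, and a basic set $W\ni\xi$. If $b\in O_W$, then $W\cap X_b$ contains an ordinary process. Otherwise $b\notin\overline{O_W}$, and

$$V=W\setminus E^{-1}(\overline{O_W})$$

is a thin neighborhood of $\xi$.

Put $t_i=i/N$. For $0<i<N$, choose a box at time $t_i$ that contains $\xi$ and lies in $V$. Since $b\notin\mathcal E$, the point $x(t_i)$ is not in the set $Z^*$ of this box. So at least one of the following holds:

- $\alpha(x(t_i),\cdot)$ is constant on $P$, in which case we call $t_i$ *left rigid*;
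- $\beta(x(t_i),\cdot)$ is constant on $F$, in which case we call $t_i$ *right rigid*.

Declare $t_0$ left rigid and $t_N$ right rigid. If $i$ is the largest index below $N$ with $t_i$ left rigid, then $t_{i+1}$ is right rigid.

Keep the process $\xi$ on $[t_i,t_{i+1}]$. Replace its control on $[0,t_i]$ and on $[t_{i+1},1]$ by nearby ordinary controls, and solve the differential equation outwards. By rigidity, neither $\psi_0(x(0))$ nor $\psi_1(x(1))$ changes. For sufficiently close approximations the new process lies in $W\cap X_b$, and it has $\operatorname{var}\le N^{-1}\max_U|u|^2$. Taking $N$ large proves the claim.

The space $X_b$ is completely metrizable. By Baire's theorem, $\{\operatorname{var}=0\}$ is dense in it. This is the first assertion of the theorem, and the others follow from the continuity of $g$. ∎

### 5.2. A pair of locks

Fix a $C^\infty$ function $\phi$ on $\mathbb R$, positive on $(0,1)$, zero elsewhere, and with integral $1$. For $J=[a,a+\lambda]$ write $\phi_J(t)=\lambda^{-1}\phi((t-a)/\lambda)$. We use the fact that every closed subset of a Euclidean space is the zero set of a bounded nonnegative $C^\infty$ function.

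Consider an auxiliary system

$$(\dot z,\dot w,\dot y)=G(t,z,w,v),\qquad (z,w,y)\in\mathbb R\times\mathbb R^d\times\mathbb R^k,\quad v\in[-1,1].\tag{1}$$

A *run* consists of a solution on $[0,\frac13]$ and a solution on $[\frac23,1]$ with $y(\frac13)=y(\frac23)$. Its *output* is $y(1)-y(0)$.

**Proposition 5.3.** *Let $(k,s)$ be as in Thm. 2.2. There exist*

- *a system (1), with $G$ of class $C^s$, affine in $v$, bounded for $|v|\le1$, and zero unless $t\in(0,\frac13)\cup(\frac23,1)$,*
- *a nonnegative $C^\infty$ function $\Delta$ of $(z(0),w(0),z(1),w(1))$,*
- *a negligible set $\mathcal D\subset\mathbb R^k$ and numbers $\delta(b)>0$ for $b\in\mathbb R^k$,*

*with the following properties.*

**(L1)** *Every $b\in B$ is the output of a run with $v(t)\in\{-1,1\}$, $z\equiv0$, $w(\frac13)=w(\frac23)$ and $\Delta=0$.*

**(L2)** *If a run with output $b$ has $z(\frac13)<z(\frac23)$, then $b\in\mathcal D$ and $\Delta\ge\delta(b)$.*

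We call the two halves of the system *locks*. They write the digits of the output, and an increase of $z$ between them causes at least one of them to stop.

**Proof for $k=4$, $s=\infty$.** Take $d=1$. Choose $C^\infty$ functions $\chi,\pi:\mathbb R\to[0,1]$ and $\operatorname{sg}:\mathbb R\to[-1,1]$ such that

- $\chi(r)=1$ for $r\le0$, and $\chi(r)=0$ for $r\ge1$;
- $\pi(r)=1$ for $|r|\le\frac12$, and $\pi(r)=0$ for $|r|\ge1$;
- $\operatorname{sg}(r)$ is the sign of $r$ for $|r|\ge\frac12$.

Put

$$\eta_j=\exp(-j^{1/4}),\qquad \epsilon_j=\exp(-j^{1/2}),\qquad I_j=\Big[1-\frac1{3j},\,1-\frac1{3(j+1)}\Big].$$

For $j\ge1$, divide $I_j$ into three equal intervals. On these, in order, exactly one variable moves. With $J$ denoting the current interval, the equations are

$$
\begin{aligned}
\dot w&=2\eta_{j-1}\,\phi_J(t)\,v &&\text{(select)},\\
\dot y_{r(j)}&=2^{-\lceil j/2\rceil}\,\phi_J(t)\,\chi\Big(\frac{z-\epsilon_{j+1}}{\epsilon_j-\epsilon_{j+1}}\Big)\operatorname{sg}\Big(\frac w{\eta_j}\Big)&&\text{(write)},\\
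\dot z&=\epsilon_j\,\phi_J(t)\,\pi\Big(\frac w{\eta_j}\Big)&&\text{(test)}.
\end{aligned}
$$

Here $r(j)=3$ for odd $j$ and $r(j)=4$ for even $j$.

The length of $J$ is of order $j^{-2}$, and $\epsilon_j-\epsilon_{j+1}$ is of order $\epsilon_jj^{-1/2}$. Hence the derivatives of order at most $q$ of the three right sides are bounded by a constant times a power of $j$, multiplied respectively by

$$\eta_{j-1},\qquad 2^{-j/2}(\epsilon_j\eta_j)^{-q},\qquad \epsilon_j\eta_j^{-q}.$$

All these bounds tend to zero as $j\to\infty$. The system therefore extends by zero, as a $C^\infty$ system, across $t=1$.

On $[0,\frac13]$ use the mirror image. That is, $y_3,y_4$ are constant, and $t\mapsto(-z,w,-y_1,-y_2)(1-t)$ satisfies the equations just given for $(z,w,y_3,y_4)$, with input $v(1-t)$. Set $\Delta=z(0)^2+z(1)^2$.

During stage $j$, the variable $y_{r(j)}$ increases by $c_j2^{-\lceil j/2\rceil}$, where $c_j\in[-1,1]$ is the product of the factors $\chi$ and $\operatorname{sg}$.

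To verify (L1), start from $z(\frac23)=w(\frac23)=0$. If $|w|\le\eta_{j-1}$ at the beginning of stage $j$, an input $v=\pm1$ with at most one switch moves $w$ to either of $\pm\eta_j$. Then $z$ stays zero and $c_j$ is the chosen sign. The sums $\sum_{l\ge1}\pm2^{-l}$ fill $[-1,1]$, so every increment of $(y_3,y_4)$ in $[-1,1]^2$ is obtained. The mirror image does the same for $(y_1,y_2)$. Note that these runs satisfy

$$z=w=0\quad\text{at } t=0,\tfrac13,\tfrac23,1.\tag{2}$$

To verify (L2), observe that $z(\frac13)<z(\frac23)$ implies $z(\frac23)>0$ or $z(\frac13)<0$. By symmetry we may assume the former. Since $z$ is nondecreasing, $c_j=0$ for all large $j$. Let $j$ be the first index with $|c_j|\ne1$. There are two possibilities.

- The factor $\chi$ is less than $1$. Then $z>\epsilon_{j+1}$ already.
- We have $|w|<\eta_j/2$. Then the test adds $\epsilon_j$ to the positive number $z$.

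In either case $z\ge\epsilon_{j+1}$ from the end of stage $j$ onwards. Thus $c_i=0$ for all $i>j$, and $\Delta\ge\epsilon_{j+1}^2$.

Of $y_3$ and $y_4$, the one not written at stage $j$ has total increment

$$\sum_{i=1}^{l}\pm2^{-i},\qquad l=\lfloor j/2\rfloor .$$

In lowest terms, this number has denominator exactly $2^l$. Let $\mathcal D$ be the set of points with at least one dyadic rational coordinate. Then $b\in\mathcal D$. If $2^{l(b)}$ is the largest denominator among the dyadic coordinates of $b$, then $j\le2l(b)+1$. So (L2) holds with $\delta(b)=\epsilon_{2l(b)+2}^2$. For $b\notin\mathcal D$ put $\delta(b)=1$. ∎

**Proof for $k=3$, $s<\infty$.** Here the digits are stored in the initial state, and the input is not used. Choose $\varrho\in(0,1)$ and $N\ge2$ with

$$(\varrho^{-1}4^{1/N})^s<4^{1/3}.\tag{3}$$

Let $Q=[-1,1]^{1+N}$. For $c\in\{0,1\}$ define

$$S_c(z,\omega)=\big(\varrho z,\ \varrho\omega_2,\dots,\varrho\omega_N,\ \tfrac14\omega_1+c-\tfrac12\big).$$

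The boxes $S_0Q$ and $S_1Q$ are disjoint and lie in the interior of $Q$. Take a $C^\infty$ function $\theta$ with values in $[0,1]$, supported in $Q$ and equal to $1$ on both boxes. For a word $\mathbf c=c_1\dots c_j$, put

$$S_{\mathbf c}=S_{c_1}\circ\dots\circ S_{c_j},\qquad\theta_{\mathbf c}=\theta\circ S_{\mathbf c}^{-1}.$$

The boxes $S_{\mathbf c}Q$ of a given generation $j$ are disjoint.

Let $\varpi_l=\sum_{i\ge1}4^{-i(l+2)}$, so that $\varpi_0=1/15$. For $j=3(l-1)+r$, with $l\ge1$ and $r\in\{1,2,3\}$, set

$$q_j(c)=(c\,4^{-l}+\varpi_l-\varpi_{l-1})\,e_r\in\mathbb R^3 .$$

Define

$$\Gamma=\sum_{j\ge1}\ \sum_{\mathbf c\in\{0,1\}^j}\theta_{\mathbf c}\,q_j(c_j).$$

The linear part of $S_{\mathbf c}$ is a weighted permutation whose weights are at least $\varrho^j4^{-\lceil j/N\rceil}$. Also $|q_j|=O(4^{-j/3})$. By (3), the series converges in the $C^s$ norm.

Each point $(z,\omega)$ lies in a chain of nested boxes, one from each generation up to the length of the chain.

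- If the chain is infinite, then $z=0$ and $\Gamma=\sum_jq_j(c_j)$. Every sequence $(c_j)$ occurs in this way.
- If the chain has length $j\ge1$, then $\Gamma=\sum_{i<j}q_i(c_i)+\lambda q_j(c_j)$ for some $\lambda\in[0,1]$. We say that the coordinate written by $q_j$ is *spoiled*.
- If the chain is empty, then $\Gamma=0$.

Consider an unspoiled coordinate $r$. Telescoping gives

$$\Gamma_r+\tfrac1{15}=\sum_{i\ge1}a_i4^{-i},\qquad a_i\in\{0,1\}.$$

If the chain is finite and has written $l$ digits in this coordinate, then for $i>l$ we have

$$a_i=1\iff l+2\text{ divides } i.\tag{4}$$

In that case the length of the chain is at most $3l+3$.

Now take $w=(w^1,w^2)\in\mathbb R^N\times\mathbb R^N$ and the system

$$\dot z=0,\qquad \dot w=0,\qquad\dot y=10\,\phi_{[0,1/3]}(t)\,\Gamma(z,w^1)+5\,\phi_{[2/3,1]}(t)\,\Gamma(z,w^2).$$

Let $K$ be the compact set of points with infinite chains. Choose a nonnegative $C^\infty$ function $\kappa$ with zero set $K$, equal to $1$ outside a bounded set, and put

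$$\Delta=\kappa(z(0),w^1(0))+\kappa(z(1),w^2(1)).$$

In each coordinate spoiled by neither lock, the output $b$ satisfies

$$\frac{b_r+1}5=\sum_{i\ge1}(2a_i+a_i')\,4^{-i},\tag{5}$$

where $(a_i)$ and $(a_i')$ are the digits supplied by the two locks. With two infinite chains these digits are arbitrary, so every $b\in[-1,4]^3$ is obtained. This proves (L1).

Let $D_l$ be the set of sums (5) in which at least one of $(a_i)$, $(a_i')$ satisfies (4) for $i>l$. The set $D_l$ is compact. It is null, since for each $i$ it is covered by $O(2^i)$ intervals of length $4^{-i}$. The base four digits of such a sum are neither eventually $0$ nor eventually $3$, so its expansion is unique. Since (4) has least period $l+2$, a number belongs to at most two of the sets $D_l$. Put

$$\mathcal D=\{b:(b_r+1)/5\in D_l\text{ for some } r,l\}.$$

Suppose $z(\frac13)<z(\frac23)$. One of these numbers is nonzero, so the corresponding lock has a finite chain. The two locks spoil at most two of the three coordinates. In a remaining coordinate, $(b_r+1)/5\in D_l$, where $l$ is the number of digits that this lock has written there.

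Thus $b\in\mathcal D$, and the length of the chain is bounded by a number $j(b)$ depending only on $b$. The point at which this lock evaluates $\Gamma$ lies outside the boxes of generation $j(b)+1$. Their union is a neighborhood of $K$, so $\kappa$ has a positive lower bound $\delta(b)$ outside it. This proves (L2). ∎

### 5.3. Proof of Thm. 3.1

Choose an affine function $v(u)$ with minimum $-1$ and maximum $1$ on $U$. Take bounded nonnegative $C^\infty$ functions $\Lambda_0$, $\Lambda_h$ and $\Lambda_C$ with respective zero sets

$$\{0\}\subset\mathbb R^n,\qquad \{(t,x)\in[0,1]\times\mathbb R^n:h(t,x)\le0\},\qquad C.$$

The new state is $(x,x',z,w,y)$, where $x'\in\mathbb R^n$ is constant in time.

On $[0,\frac13]\cup[\frac23,1]$, the variable $x$ is constant and $(z,w,y)$ obeys (1) with input $v(u)$. Divide $[\frac13,\frac23]$ into consecutive equal intervals $J_1,J_2,J_3$, and put $\tau(t)=\int_0^t\phi_{J_2}$. On $[\frac13,\frac23]$ the variables $w,y$ are constant, and

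$$
\begin{aligned}
\dot x&=\phi_{J_2}(t)\,f(\tau(t),x,u),\\
\dot z&=\phi_{J_1}(t)\,\Lambda_0(x-x')+\phi_{J_2}(t)\,\Lambda_h(\tau(t),x)+\phi_{J_3}(t)\,\Lambda_C(x',x).
\end{aligned}
$$

Problem $(\tilde P_b)$ is to minimize $g(x(0),x(1))+\Delta$ subject to these dynamics and to

$$y(1)-y(0)=b.$$

The stated regularity and structure of the data are clear from the formulas.

Under the time change $\tau:J_2\to[0,1]$, the component $x$ of an ordinary (respectively relaxed) trajectory becomes an ordinary (respectively relaxed) trajectory of $f$. Call it the *projection*. We always have $z(\frac13)\le z(\frac23)$. Equality holds exactly when $x'=x(0)$ and the projection is admissible for $(S)$.

Fix $b\in B$ and a run given by (L1). Any admissible trajectory of $(S)$ or $(RS)$ can be combined with this run, taking $x'=x(0)$. The result is an admissible trajectory of the new problem, of the same kind and with the same cost. This is the *lift*, and it depends continuously on the given trajectory in the uniform norm.

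Conversely, by (L2), every admissible relaxed trajectory of the new problem satisfies one of the following.

(i) Its projection is admissible and has no greater cost.

(ii) $b\in\mathcal D$ and $\Delta\ge\delta(b)$.

If $b\notin\mathcal D$, only (i) occurs. Together with the existence of lifts, this proves (a).

For (b), let $\bar x$ be the given strong local minimizer. On its lift $\Delta=0$, so $\Delta<\delta(b)$ on a uniform neighborhood of the lift. There (i) holds, and the projections are close to $\bar x$. The lift is therefore a strong local minimizer. On the other hand, there are admissible relaxed trajectories of lower cost converging to $\bar x$. Their lifts show that the lift of $\bar x$ is not a relaxed strong local minimizer.

For (c), the bound on $g$ and the existence of lifts give $\inf(\tilde R_b)=\inf(RS)$ and $\inf(\tilde P_b)\le\inf(S)$. The alternatives (i) and (ii) give

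$$\inf(\tilde P_b)\ge\min\{\inf(S),\ \inf(RS)+\delta(b)\}>\inf(RS).\qquad∎$$

## 6. A Special Case: Fixed Endpoints

The problems above leave most endpoint coordinates free. The same phenomenon occurs when all of them are prescribed, and it then becomes a statement about controllability.

**Theorem 6.1.** *There are bounded $C^\infty$ maps $f_0,f_1:[0,1]\times\mathbb R^6\to\mathbb R^6$ such that the system*

$$\dot x=f_0(t,x)+u\,f_1(t,x),\qquad u\in\{-1,1\},$$

*has the following properties.*

*(a) For any $x^0,x^1\in B$, some relaxed trajectory satisfies $x(0)=x^0$ and $x(1)=x^1$.*

*(b) Along every ordinary trajectory, at least one of the numbers $x_i(1)-x_i(0)$, $3\le i\le6$, is a dyadic rational.*

*In particular, from every initial state, the ordinary reachable set at time $1$ lies in countably many hyperplanes. For every real valued cost, the problem with fixed endpoints has an infimum gap, with ordinary infimum $+\infty$, for all $(x^0,x^1)\in B\times B$ outside a negligible set.*

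*Proof.* Work first on the time interval $[-1,2]$, with state $(z,w,y)\in\mathbb R\times\mathbb R\times\mathbb R^4$. On $[0,\frac13]\cup[\frac23,1]$ use the $C^\infty$ locks of Section 5.2, with $v=u$. On each remaining interval $J$, only the variables listed below move:

$$
\begin{aligned}
&\dot z=\phi_J\,u &&\text{for } J=[-1,-\tfrac12]\text{ and } J=[1,\tfrac32],\\
&\dot w=\phi_J\,u &&\text{for } J=[-\tfrac12,0]\text{ and } J=[\tfrac32,2],\\
&\dot w=\phi_J\,u,\quad\dot z=\phi_J\,\frac{w^2}{1+w^2} &&\text{for } J=[\tfrac13,\tfrac23].
\end{aligned}
$$

Take two points of $\frac12B$. Their $y$ components differ by some $b\in B$. Steer $(z,w)$ to $(0,0)$ during $[-1,0]$. By (L1) and (2), we can then follow a run with output $b$, using the relaxed input $u=0$ on $[\frac13,\frac23]$. Finally, steer $(z,w)$ from $(0,0)$ to its required value during $[1,2]$.

For an ordinary control, $\dot w\ne0$ a.e. on $[\frac13,\frac23]$. So $w$ does not vanish identically there, and $z(\frac13)<z(\frac23)$. By (L2), the increment of $y$ has a dyadic rational coordinate.

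Rescale time to $[0,1]$ and multiply the state by $2$. This gives (a) and (b), from which the remaining assertions follow. ∎
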